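\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rl}{{\rightarrow}}
\newcommand{\Bl}{{\leftrightarrow}}
\newcommand{\Ll}{{\leftarrow}}
\newcommand{\Ge}{\Gamma_{\emptyset}}
\newcommand{\PP}{\mathcal P}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\Graph}{\operatorname{Graph}}
\newcommand{\play}{\operatorname{play}}
\newcommand{\cons}{\phi_{\mathrm{cons}}}
\newcommand{\DS}{\textnormal{\textsc{Delayed-Synthesis}}}

\title{Distributed LTL Synthesis without Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reactive program has to produce each output in the round to which it belongs.
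For two processes joined by a lossy link, Bollig, Bouyer-Decitre, F\"ugger,
Ghosh, Nowak, and Sznajder showed that synthesizing such programs under an
$\omega$-regular message adversary~$A$ is decidable if and only if the image
$\pi(A)\subseteq[0,1]$ is nowhere dense. This criterion cannot tell $A$ from
its closure, so guarantees such as eventual synchrony are of no use.

We ask what happens in the same two-process, full-information model when outputs
have no deadline. If every output may be produced after an arbitrary finite
delay, then synthesis from linear temporal logic under an $\omega$-regular~$A$
is decidable if and only if $\pi(A)$ has empty interior. Equivalently, it is
decidable if and only if repeated consensus is realizable with delay. In this
form the characterization also covers rounds in which both messages are lost.

If each process only has to converge to a single final value, then synthesis is
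decidable under every $\omega$-regular adversary that delivers a message in
each round. This includes the unrestricted lossy link, and the permitted final
values may depend on the whole infinite history of inputs and losses. In all
decidable cases, we construct a computable algorithm whenever one exists.
\end{abstract}

\section{Introduction}

Reactive synthesis turns a specification of input and output streams into a
program, or reports that there is none. For one process and an $\omega$-regular
specification, B\"uchi and Landweber~\cite{BL69} solved the problem. Pnueli and
Rosner~\cite{PR90} showed that it is undecidable for two processes that cannot
communicate, and Finkbeiner and Schewe~\cite{FS05} classified the static
architectures for which it is decidable.

In a dynamic network, a \emph{message adversary} chooses the messages that arrive
in each round. B\'erard et al.~\cite{BBBFS22} treated two processes that
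exchange their full histories and are told which messages arrived. Bollig et
al.~\cite{BBFGNS26} removed these acknowledgments. They consider the
\emph{lossy link}, which delivers at least one of the two messages of each
round, and a map~$\pi$ from its infinite histories to the unit interval. They
prove that synthesis from linear temporal logic (LTL) under an $\omega$-regular
adversary~$A$ is decidable exactly when $\pi(A)$ is nowhere dense, and that this
happens exactly when consensus is repeatedly solvable in bounded time.

Many assumptions under which consensus is solved in the literature only hold
eventually~\cite{DLS88,WSS19}. An assumption that permits every finite prefix
has a dense image, and so lies on the undecidable side. The mismatch has a simple
source. A consensus algorithm may wait for the network to improve, whereas the
synthesized program must commit to its $r$-th output in round~$r$. We therefore
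ask: \emph{under which message adversaries is synthesis decidable if the
processes may take their time?}

For a single process, waiting is the subject of delay
games~\cite{HL72,HKT12,KZ16}. If all input streams are allowed, a bounded delay
always suffices. Filiot and Winter~\cite{FW21} solved the case of a restricted
set of input streams, where unbounded delay can be necessary. Winter and
Zimmermann~\cite{WZ24} solved delay games for several players, with a fixed
information hierarchy and closed sets of input streams. Under a message
adversary, the set of histories need not be closed, the better informed process
changes over time, and neither process need know which one it is.

A second way to drop deadlines is to let a process change its mind finitely
often. Stabilizing consensus~\cite{AFJ06} is the best known task of this kind.
Its solvability has been studied algorithmically~\cite{CBM21} and
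topologically~\cite{SFR24}, and Zieli\'nski~\cite{Zie07} decided reductions
between eventual failure detectors. To our knowledge, synthesis under message
adversaries has not been considered for either relaxation.

\subsection{Our Results}

All results concern two processes that send their full views. Let
$\Gamma=\{\Rl,\Bl,\Ll\}$ be the graphs of the lossy link. In $\DS(A)$, the
specification is an LTL formula with its usual meaning, but a process may
produce its $r$-th output at any finite time.

\begin{theorem}\label{thm:interior}
Let $A\subseteq\Gamma^\omega$ be $\omega$-regular. Then $\DS(A)$ is decidable if
and only if $\pi(A)$ has empty interior.
\end{theorem}

Thus removing the deadlines removes the closure from the criterion
of~\cite{BBFGNS26}. For example, the histories whose graph is eventually
constant have a countable image. The histories that lose infinitely many
messages have an image that omits a dense set of points, although this adversary
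forbids only countably many histories. Both images are dense. In both cases,
ordinary synthesis is undecidable and delayed synthesis is decidable.

The link with consensus survives, and it extends to the alphabet
$\Ge=\Gamma\cup\{\emptyset\}$, where $\emptyset$ loses both messages. With inputs
and outputs in $\{1,2\}$, repeated consensus is the formula
\[
 \cons:=\mathsf G\bigvee_{v\in\{1,2\}}
 \bigl(\mathrm{out}_1=v\wedge\mathrm{out}_2=v\wedge
       (\mathrm{in}_1=v\vee\mathrm{in}_2=v)\bigr)\enspace.
\]

\begin{theorem}\label{thm:consensus}
Let $A\subseteq\Ge^\omega$ be $\omega$-regular. Then $\DS(A)$ is decidable if and
only if $\cons$ is realizable with delay under~$A$. This condition is decidable
from a parity automaton for~$A$. If it holds, the decision procedure is uniform
in the automaton and returns a computable algorithm for every realizable
formula. If it fails, the problem is undecidable already for binary outputs.
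\end{theorem}

Some care is needed with the word ``repeated''. In~\cite{BBFGNS26} it means that
consensus is solvable after each prefix by an algorithm that may depend on the
prefix. With a time bound, this is the right notion. Without one, it is too weak:
the $\omega$-regular example following \cite[Lemma~5.6]{BBFGNS26} has this
property, but its image is $(0,1]$, so delayed synthesis is undecidable under it.

Our last theorem has no hypothesis on the image. In a \emph{stabilizing task},
the output of each process must be eventually constant. For each pair of final
values, an LTL formula over inputs and graphs says when that pair is allowed.

\begin{theorem}\label{thm:stab}
Given a parity automaton for any $A\subseteq\Gamma^\omega$ and a stabilizing
task, one can decide whether the task is solvable under~$A$, and construct a
computable algorithm if it is.
\end{theorem}

Stabilizing consensus is solvable under the lossy link~\cite{CBM21,FR24}, so for
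$\omega$-regular $A\subseteq\Gamma^\omega$ each kind of synthesis is matched by
its own kind of consensus:
\begin{center}
\begin{tabular}{l|l|l}
outputs & synthesis is decidable & matching consensus problem\\\hline
on time~\cite{BBFGNS26} & iff $\overline{\pi(A)}$ has empty interior
  & repeated, in bounded time\\
delayed & iff $\pi(A)$ has empty interior & repeated, with delay\\
one final value & always & stabilizing
\end{tabular}
\end{center}
Theorem~\ref{thm:stab} does not extend to $\Ge$: the problem is undecidable
whenever stabilizing consensus is unsolvable (Proposition~\ref{prop:stab}).

\subsection{Our Techniques}

\paragraph{Elections after the fact}
For every round~$t$, the processes agree on a \emph{leader} whose knowledge at
round~$t$ eventually reaches the other process. They may settle this long after
round~$t$. As for one-shot consensus~\cite{GP20,CG23}, they do so by cutting the
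interval at points that $\pi(A)$ omits.

\paragraph{Games in which the environment names the leader}
We replace the processes by two players. One acts for the current leader and the
other for the remaining process, like the shadow players of~\cite{BMvdB15}. The
environment names the leaders, with no regard for the messages that are actually
delivered. An algorithm still yields winning strategies, and elections turn the
strategies back into an algorithm.

\paragraph{Delaying the hidden inputs}
Each process keeps a buffer of pending outputs, as in~\cite{FW21}. Two such
buffers may drift arbitrarily far apart, and their owners know different things.
We let the environment postpone each hidden input until the leader's output for
that round is fixed. Hidden moves and visible moves then act on disjoint parts of
the history. This allows us to replace words by finitely many types, in the
manner of~\cite{HKT12,WZ24}, without disclosing anything hidden. The resulting
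finite game is solved by the procedure of~\cite{BBFGNS26} for one fixed
adversary.

\paragraph{Agreeing on a witness instead of a leader}
Under the unrestricted lossy link there are no elections. For stabilizing tasks,
the processes instead converge on the first of countably many compact sets that
certifies a pair of final values. If one process stops receiving, the other one
adapts its value to the certificate.

\section{Model and Problem}

\subsection{Model}

We use the model of~\cite{BBFGNS26}, with the empty graph added. The processes
are $\PP=\{1,2\}$, and $\bar p:=3-p$. Process~$p$ has finite nonempty alphabets
$X_p$ and~$Y_p$. In round $r\ge1$ it obtains an input $x_p[r]\in X_p$ and sends
this input and its previous view to~$\bar p$. The graph of the round decides who
receives: only process~2 under~$\Rl$, only process~1 under~$\Ll$, both
under~$\Bl$, and neither under~$\emptyset$. The new view consists of the
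previous view, the input, and the received message, if any.

A \emph{history} is a word~$h$ over $\Sigma:=X_1\times X_2\times\Ge$. We write
$h[\dots r]$ for its prefix of length~$r$, $\Graph(h)$ for its sequence of
graphs, and $v_p(h)$ for the view of~$p$ after a finite~$h$. A \emph{message
adversary} is a set $A\subseteq\Ge^\omega$.

\subsection{Records and Indistinguishability Relations}

Let $c_p[r]=1$ if $p$ receives in round~$r$, and $c_p[r]=0$ otherwise. The
$r$-th \emph{record} of~$p$ is
\[
 a_p[r]:=(c_p[r-1],\,x_p[r])\enspace,
\]
where the bit $c_p[0]$ is a dummy that we ignore. Infinite histories correspond
to pairs $(a_1,a_2)$ of record streams, and $a_1[\dots r]$ and $a_2[\dots r]$
determine $h[\dots r-1]$.

\begin{lemma}\label{lem:view}
Let $s\le r$ be the last round in which $p$ received, with $s=0$ if there is
none. The view $v_p(h[\dots r])$ determines, and is determined by, the inputs and
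reception bits of~$p$ up to round~$r$ together with $a_{\bar p}[\dots s]$.
\end{lemma}
\begin{proof}
By induction on~$r$. The message of round~$s$ consists of $a_{\bar p}[\dots s]$
and of a prefix of~$a_p$ whose length is determined by these records. Earlier
messages contain prefixes of the same data.
\end{proof}

Process~$p$ is \emph{deaf from round~$t$} if $c_p[r]=0$ for all $r\ge t$. For
infinite histories, write $h\sim_p^r h'$ if $p$ has the same view in both after
round~$r$, and $h\sim_p h'$ if this holds for all~$r$. The classes are $[h]_p^r$
and~$[h]_p$. The same notation applies to graph histories $k\in\Ge^\omega$, by
erasing the inputs. Spaces of infinite words carry the product topology, so they
are compact and the sets $[h]_p^r$ are clopen.

\subsection{Synthesis Problems}

LTL formulas have the atoms $\mathrm{in}_p=x$, $\mathrm{out}_p=y$, and
$\mathrm{graph}=g$. Given a history~$h$ and output streams $y_1,y_2$, a formula
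is evaluated on the word whose $r$-th letter is $(h[r],y_1[r],y_2[r])$. A
\emph{real-time algorithm} is a pair of maps $f_p$ from views to~$Y_p$, and it
produces $y_p[r]=f_p(v_p(h[\dots r]))$. It \emph{realizes} $\phi$ under~$A$ if
$\phi$ holds whenever $\Graph(h)\in A$.

\begin{definition}
A \emph{delayed algorithm} is a pair of maps $f_p$ from views to~$Y_p^*$ such
that $f_p(v_p(h))$ is a prefix of $f_p(v_p(h'))$ whenever $h$ is a prefix
of~$h'$. On an infinite history~$h$, it produces the limit~$y_p$ of the words
$f_p(v_p(h[\dots r]))$. It \emph{realizes $\phi$ with delay} under~$A$ if,
whenever $\Graph(h)\in A$, both $y_1$ and~$y_2$ are infinite and $\phi$ holds.
\end{definition}

An instance of $\DS(A)$ consists of the alphabets and a formula, and asks whether
such an algorithm exists. Algorithms are not assumed to be computable.

\begin{definition}
A \emph{stabilizing task} consists of alphabets and of a formula~$\phi_z$ without
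output atoms for each $z=(z_1,z_2)\in Y_1\times Y_2$. It is \emph{solvable}
under~$A$ if some real-time algorithm realizes
$\bigvee_z\bigl(\phi_z\wedge\mathsf F\mathsf G(\mathrm{out}_1=z_1\wedge
\mathrm{out}_2=z_2)\bigr)$ under~$A$.
\end{definition}

\subsection{Graph Histories in the Unit Interval}\label{sec:geometry}

We recall the geometry of the lossy link from \cite[Sections~2.5
and~4]{BBFGNS26}. The words $g\in\Gamma^r$ correspond bijectively to the
intervals $J(g)$ of the form $[j/3^r,(j+1)/3^r]$. The three thirds of $J(g)$ are
$J(g\Rl)$, $J(g\Bl)$, and $J(g\Ll)$, with $J(g\Bl)$ in the middle. The points
$j/3^r$ are the \emph{round-$r$ vertices}. They correspond bijectively to the
inputless views after round~$r$ and are owned alternately by the two processes.
The endpoints of $J(g)$ are the two views after~$g$. The view of a process stays
at the same point in a round in which it receives nothing.

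For $k\in\Gamma^\omega$, the point $\pi(k)$ is the intersection of the intervals
$J(k[\dots r])$. It follows that
\begin{equation}\label{eq:deaf}
 p\text{ is deaf from round }t\text{ in }k
 \iff \pi(k)\text{ is a round-}(t-1)\text{ vertex owned by }p\enspace.
\end{equation}
We use one synthesis result as a black box.

\begin{theorem}[{\cite[Theorem~3.4]{BBFGNS26}}]\label{thm:box}
For an $\omega$-regular $A\subseteq\Gamma^\omega$ with nowhere dense image, it
is decidable whether a real-time algorithm realizes a given LTL formula
under~$A$. If so, a computable one can be constructed.
\end{theorem}

\section{Proof Overview}

We first restate repeated consensus as a property of graph histories. We then
state the two halves of the characterization and introduce the games behind both
decision procedures. The proofs are in Sections~\ref{sec:elections}
to~\ref{sec:stab}.

\subsection{Repeated Consensus}

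A function $\ell$ from $A$ to a finite set is \emph{learned by~$p$} if, for
every $k\in A$, it is constant on $A\cap[k]_p^r$ for some~$r$. It is
\emph{common} if both processes learn it. Any function of finitely many common
functions is common. If a delayed algorithm realizes a formula under~$A$ and we
fix both input streams, then each output letter of~$p$ is a function of~$k$ that
$p$ learns.

\begin{definition}
An \emph{election for round~$t$} is a common function $\ell\colon A\to\PP$ such
that $\ell(k)=p$ whenever $p$ is deaf from round~$t$ in~$k$. The adversary
\emph{has elections} if there is one for every $t\ge1$.
\end{definition}

In other words, the process that is not elected receives a message in some round
$r\ge t$. This is agreement on a broadcaster~\cite{NSW24,BBFGNS26}, with neither
a time bound nor knowledge of the earlier rounds.

\begin{lemma}\label{lem:cons}
An adversary $A\subseteq\Ge^\omega$ has elections if and only if $\cons$ is
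realizable with delay under~$A$.
\end{lemma}

\begin{lemma}\label{lem:interior}
An adversary $A\subseteq\Gamma^\omega$ has elections if and only if $\pi(A)$ has
empty interior.
\end{lemma}

\begin{lemma}\label{lem:effective}
Given a parity automaton for $A\subseteq\Ge^\omega$, one can decide whether $A$
has elections. If it does, one can compute from~$t$ programs by which the two
processes learn an election for round~$t$.
\end{lemma}

\subsection{Undecidability Result}

\begin{theorem}\label{thm:undec}
If $A\subseteq\Ge^\omega$ does not have elections, then $\DS(A)$ is undecidable,
even for binary outputs.
\end{theorem}

The processes receive neighboring configurations of a Turing machine and must
output the same bit. If the machine halts, this bit has to change somewhere
along its run, and the place of the change elects a leader.

\subsection{Decidability Results}

A \emph{leader game} is played by a team of two players, Public and Private,
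against the environment. Step $t\ge1$ has four phases.
\begin{enumerate}
\item The environment moves. Its move names a \emph{leader} $b_t=p\in\PP$ and a
record $a_p[t]$. The step is \emph{revealing} if $t=1$, or $b_t\ne b_{t-1}$, or
the bit $c_p[t-1]$ of this record is~$1$.
\item Public moves.
\item The environment moves again.
\item Private moves.
\end{enumerate}
Private sees every move. Public sees the moves of phases 1 and~2. In phase~1 of a
revealing step, she is also shown all earlier moves. A strategy maps what a player
has seen to a legal move. The game is \emph{finite} if it has finitely many
moves, a finite automaton reading the play determines the legal ones, and the
winning condition is $\omega$-regular.

\begin{lemma}\label{lem:game}
One can decide whether the team wins a given finite leader game, and construct
computable winning strategies if it does.
\end{lemma}

\begin{theorem}\label{thm:dec}
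Given a parity automaton for an adversary $A\subseteq\Ge^\omega$ with elections
and a formula~$\phi$, one can decide whether $\phi$ is realizable with delay
under~$A$, and construct a computable delayed algorithm if it is.
\end{theorem}

Theorems~\ref{thm:undec} and~\ref{thm:dec} show that $\DS(A)$ is decidable, for
$\omega$-regular~$A$, exactly when $A$ has elections. Lemma~\ref{lem:interior}
then gives Theorem~\ref{thm:interior}, and Lemmas~\ref{lem:cons}
and~\ref{lem:effective} give Theorem~\ref{thm:consensus}.
Theorem~\ref{thm:stab} uses a second leader game.

\section{Elections and the Interior of the Image}\label{sec:elections}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
($\Rightarrow$):
Let $\ell_t$ be an election for round~$t$. Both processes write $x_{\ell_t}[t]$
as their $t$-th letter. Each of them learns~$\ell_t$ in finite time. The process
that is not elected receives in some round $r\ge t$, and so learns the value.

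($\Leftarrow$):
Give both processes the input~1 before round~$t$, and give process~$p$ the
input~$p$ from round~$t$ on. Let $\ell(k)$ be the $t$-th letter written by both
under~$k$. This function is common. If $p$ is deaf from round~$t$, its views do
not change when $\bar p$ also gets the input~$p$ from round~$t$ on. Hence
$\ell(k)=p$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $A\subseteq\Gamma^\omega$. A function $\ell$ from $A$ to a finite set is
common if and only if $\ell=\lambda\circ\pi$ for a locally constant function
$\lambda$ on~$\pi(A)$.
\end{lemma}
\begin{proof}
($\Leftarrow$):
If $k\sim_p^r k'$, the intervals of their length-$r$ prefixes share an endpoint.
Hence $|\pi(k)-\pi(k')|\le2\cdot3^{-r}$.

($\Rightarrow$):
Let $k\in A$, and choose $r$ such that $\ell$ is constant on $A\cap[k]_p^r$ for
both~$p$. Let $U$ be the interior in $[0,1]$ of the union of $J(k[\dots r])$ and
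its at most two neighboring intervals. Then $\pi(k)\in U$. If $k'\in A$ and
$\pi(k')\in U$, then $J(k'[\dots r])$ is one of these intervals. So
$k'\sim_p^r k$ for some~$p$, and $\ell(k')=\ell(k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interior}]
($\Rightarrow$):
If $\pi(A)$ has an interior point, it contains some $J(g)$. By
Lemma~\ref{lem:local}, an election for round $|g|+1$ would be constant on this
connected set. By~\eqref{eq:deaf}, it would differ at the two endpoints.

($\Leftarrow$):
For each $g\in\Gamma^{t-1}$, remove from $[0,1]$ an interior point of $J(g)$ that
is not in~$\pi(A)$. Each remaining interval contains exactly one round-$(t-1)$
vertex. Let $\lambda$ map the interval to the owner of this vertex. By
Lemma~\ref{lem:local} and~\eqref{eq:deaf}, $\lambda\circ\pi$ is an election for
round~$t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:effective}]
We use monadic second-order logic (MSO) on the tree~$\Ge^*$. It is decidable, and
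for a satisfiable formula one can compute regular sets of nodes that satisfy
it~\cite{Rab69,Rab72}. Graph histories are branches, and membership in~$A$ is
definable. So is $\sim_p$. Indeed, by Lemma~\ref{lem:view}, $k\sim_p k'$ holds if
and only if $k=k'$, or $p$ never receives in either, or $k=g\gamma w$ and
$k'=g\gamma'w'$, where $p$ receives under the graphs $\gamma$ and~$\gamma'$ and
never in $w$ or~$w'$.

We claim that $p$ learns $\ell\colon A\to\PP$ if and only if there are disjoint
open sets $U_1,U_2\subseteq\Ge^\omega$ with $[k]_p\subseteq U_{\ell(k)}$ for all
$k\in A$. If $p$ learns~$\ell$, let $U_j$ be the union of the sets $[k]_p^r$ with
$k\in A$ on whose intersection with~$A$ the function $\ell$ is constantly~$j$.
Two classes of this form are nested or disjoint, so $U_1\cap U_2=\emptyset$.
Conversely, $[k]_p$ is the decreasing intersection of the compact sets $[k]_p^r$.
One of them therefore lies in $U_{\ell(k)}$, which proves the claim.

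An open set has the form $W\cdot\Ge^\omega$ for a set~$W$ of nodes. Thus a common
function $A\to\PP$ is described by four sets of nodes, and for each~$t$ an MSO
formula says that they describe an election for round~$t$. Take regular sets that
satisfy it. A process decides~$j$ as soon as every finite graph history that
yields its current view has a prefix in its set for~$j$. By compactness, this
happens on every $k\in A$.

It remains to quantify over~$t$. We claim that $A$ has elections if and only if
the following MSO-definable statement holds: for all $k_1,k_2\in A$ such that
process~$p$ is eventually deaf in~$k_p$, some common function $A\to\PP$ maps
$k_1$ to~1 and $k_2$ to~2. Necessity is clear. For sufficiency, fix~$t$. The
histories of~$A$ in which $p$ is deaf from round~$t$ fall into finitely many
$\sim_p$-classes, and a common function is constant on each of them. Choose
representatives $k_1^i$ and~$k_2^j$, and a common function $\ell_{ij}$ for each
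pair as in the statement. Then $\min_i\max_j\ell_{ij}$ is an election for
round~$t$, where an empty minimum is~2 and an empty maximum is~1.
\end{proof}

\section{Undecidability under Adversaries without Elections}\label{sec:undec}

Let $M$ be a deterministic Turing machine whose initial state is not halting. Its
configurations on $n$ tape cells are words of length~$n$ with one letter that
carries the state. Write $u\vdash v$ if $v$ follows~$u$ on the same cells.
Halting configurations have no successor. Call $u$ \emph{mortal} if a halting
configuration is reachable from it by~$\vdash$. If $u\vdash v$, then both or
neither are mortal. The machine halts on the blank tape if and only if its
initial configuration on some number of cells is mortal.

When two configurations are written side by side, the relation $u\vdash v$ is
checked on windows of three positions, and is therefore definable in LTL. The use
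of agreement to propagate a bit along a run comes from the consensus game
acceptors of Berwanger and van den Bogaard~\cite{BvdB15}.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Fix $t$ such that there is no election for round~$t$. The inputs are
configuration letters and a padding letter~$\#$, and the outputs are bits. The
formula~$\phi_M$ only constrains executions in which the two input streams are
$\#^{t-1}u\#^\omega$ and $\#^{t-1}v\#^\omega$, for configurations of a common
length~$n$ with $u=v$ or $u\vdash v$. It then requires that the two outputs at
position $t+n$ be equal, that they be~0 if $u=v$ is initial, and that they be~1
if $u=v$ is halting. We show that $\phi_M$ is realizable with delay if and only
if $M$ does not halt.

If $M$ does not halt, each process outputs~1 at the first $\#$ after its
configuration if that configuration is mortal, and outputs~0 otherwise. This
realizes~$\phi_M$.

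Suppose that $M$ has a halting run $u_0\vdash\dots\vdash u_m$ on $n$ cells and
that $\phi_M$ is realized with delay. Number the $2m+1$ input pairs
\[
 (u_0,u_0),\ (u_0,u_1),\ (u_1,u_1),\ (u_1,u_2),\ \dots,\ (u_m,u_m)
\]
from~0. Let $\delta_i(k)$ be the bit that both processes write at position $t+n$
on pair~$i$ under $k\in A$. Each $\delta_i$ is common, $\delta_0=0$, and
$\delta_{2m}=1$. Pairs $i$ and $i+1$ differ only in the input of one
process~$q_i$, and only from round~$t$ on. Let $\ell(k):=q_i$ for the least~$i$
with $\delta_{i+1}(k)=1$. This function is common. Since
$\delta_i(k)\ne\delta_{i+1}(k)$, process $\bar q_i$ distinguishes the two pairs
under~$k$, so it is not deaf from round~$t$. Hence $\ell$ is an election for
round~$t$, a contradiction.
\end{proof}

\begin{remark}
The algorithm above works in real time. Moreover, for fixed inputs, $\phi_M$
constrains only finitely many rounds. A real-time algorithm that realizes it
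under~$A$ therefore realizes it under the closure~$\overline A$. If
$A\subseteq\Gamma^\omega$ and $\pi(A)$ is not nowhere dense, then
$\pi(\overline A)=\overline{\pi(A)}$ has an interior point
\cite[Lemma~5.1]{BBFGNS26}, and we can choose $t$ for~$\overline A$. So binary
outputs suffice for the undecidability of real-time synthesis, as asked
in~\cite{BBFGNS26}, provided that inputs are allowed.
\end{remark}

The reduction of~\cite{BBFGNS26} needs no inputs. With larger output alphabets,
neither does ours.

\begin{proposition}
If $A\subseteq\Gamma^\omega$ and $\pi(A)$ has an interior point, then $\DS(A)$ is
undecidable even if $X_1$ and $X_2$ are singletons.
\end{proposition}
\begin{proof}
Fix $g$ with $J(g)\subseteq\pi(A)$. The formula requires the outputs to be
$u\#^\omega$ and $v\#^\omega$ for configurations of equal length with $u=v$,
$u\vdash v$, or $v\vdash u$. Both must be initial if the graph history starts
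with $g\Rl$, and both must be halting if it starts with $g\Ll$.

Suppose that $M$ has a halting run $u_0\vdash\dots\vdash u_m$. Choose $r>|g|$
such that $J(g\Bl)$ contains at least $m+1$ round-$r$ vertices. Label these
vertices by $u_0,\dots,u_m$ in order, with repetitions, starting at the end next
to $J(g\Rl)$. Extend the labeling constantly on both sides. After round~$r$, each
process writes the label of its view, followed by padding. This realizes the
formula.

Conversely, for a realizing algorithm, whether the output configurations are
mortal is a common function. By Lemma~\ref{lem:local}, it is constant on $J(g)$.
An interior point of $J(g\Ll)$ shows that its value is true, and an interior
point of $J(g\Rl)$ then shows that an initial configuration is mortal.
\end{proof}

\section{Decidability via Leader Games}\label{sec:dec}

We first solve finite leader games. We then express delayed synthesis as a leader
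game with infinitely many moves, and finally make that game finite.

\subsection{Finite Leader Games}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Let $A_0:=\{\Rl,\Bl\}^\omega$. Its image is nowhere dense, because it misses the
interior of every $J(g\Ll)$. Under~$A_0$, process~1 plays Public and process~2
plays Private, with two rounds for each step. In round $2t-1$, the input of
process~1 is the move of phase~1, and its output is the move of phase~2. The
graph is $\Bl$ if the step is revealing and $\Rl$ otherwise. In round~$2t$, the
graph is~$\Rl$, the input of process~2 is the move of phase~3, and its output is
the move of phase~4. All other inputs and outputs are a dummy letter.

Let $L$ consist of the executions in which either the environment is the first to
deviate from this encoding of a legal play, or nobody deviates and the team wins.
The language~$L$ is $\omega$-regular. As long as nobody deviates, the view of
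each process carries exactly the moves of the environment that its player has
seen. The moves of the team that the player has seen can be recomputed from
these. Hence $L$ is realizable in real time under~$A_0$ if and only if the team
wins, and the translation is effective.

To obtain an LTL formula, take a deterministic parity automaton for~$L$, and let
process~2 also output its state after the previous round. This process receives
in every round, so it knows the history up to the previous round and can compute
the state. LTL can check the transitions and the parity condition. Now apply
Theorem~\ref{thm:box}.
\end{proof}

\subsection{The Delay Game}

Fix $A$ and~$\phi$. Let $\Dom$ be the set of pairs of record streams whose graph
history lies in~$A$. Passing from histories to records only shifts the reception
bits by one position. We can therefore compute deterministic parity automata
$\mathcal A_{\mathrm{dom}}$ for $\Dom$ and $\mathcal A_\phi$ for the tuples
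$(a_1,a_2,y_1,y_2)$ that satisfy~$\phi$.

A position of the \emph{delay game} is a table with four \emph{tracks}
$a_1,a_2,y_1,y_2$, whose entries may be blank, and five \emph{pointers}
$d,e_1,m_1,e_2,m_2$. Initially the table is empty and all pointers are~0. The
record track of the leader is always full, and the other record track is filled
exactly up to column~$d$. Track~$y_q$ is filled exactly up to~$e_q$, and
$m_q\ge e_q$ marks the end of the block to be written next. Step~$t$ proceeds as
follows.
\begin{enumerate}
\item The environment names $p=b_t$ and $a_p[t]$. If the step is revealing, the
same move fills all blank records in columns $1,\dots,t-1$, and $d:=t-1$.
Column~$t$ is appended, with $a_p[t]$ as its only entry.
\item Public passes or \emph{commits}. To commit, she fills $y_p$ on the columns
$(e_p,m_p]$. Then $e_p:=m_p$ and $m_p:=t$.
\item The environment fills $a_{\bar p}$ on $(d,e_p]$, and $d:=\max(d,e_p)$.
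\item Private passes or, provided that $m_{\bar p}\le e_p$, commits. To commit,
he fills $y_{\bar p}$ on $(e_{\bar p},m_{\bar p}]$. Then
$e_{\bar p}:=m_{\bar p}$ and $m_{\bar p}:=e_p$.
\end{enumerate}
Pointers never decrease. If $e_1,e_2\to\infty$, then $d\to\infty$ and the limit
table has no blanks. The team wins if either the record tracks of the limit table
have no completion in $\Dom$, or $e_1,e_2\to\infty$ and the limit table
satisfies~$\phi$.

\begin{lemma}\label{lem:alg-to-strat}
If $\phi$ is realizable with delay under~$A$, then the team wins the delay game.
\end{lemma}
\begin{proof}
Let $f$ be a realizing algorithm, and let $h$ be any history that completes the
current records. Consider step~$t$ with leader~$p$, and let $s+1\le t$ be the
last revealing step. The later steps have leader~$p$ and are not revealing, so
$c_p[r]=0$ for $s<r<t$. Public has seen $a_p[\dots t]$ and $a_{\bar p}[\dots s]$.
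By Lemma~\ref{lem:view}, she knows $v_p(h[\dots t-1])$. She also knows $e_p$
and~$m_p$, which only she has moved since step $s+1$ began. She commits if and
only if $f_p(v_p(h[\dots t-1]))$ has length at least~$m_p$, and copies the
letters from this word.

Private knows $h[\dots d']$, where $d':=\max(d-1,0)$. He commits if and only if
he may and $f_{\bar p}(v_{\bar p}(h[\dots d']))$ has length at
least~$m_{\bar p}$, and copies the letters from this word.

Suppose that the records of a play have a completion $h$ in $\Dom$. Every letter
written agrees with the output of~$f$ on~$h$, so it suffices to show that
$e_q\to\infty$ for both~$q$. The pointer $m_q$ changes only in a commit, which
moves $e_q$ to the old value of~$m_q$. It thus suffices to show that
$m_q\to\infty$.

Suppose that $m_q$ is bounded. The output of $f_q$ on~$h$ eventually exceeds the
bound. If $q$ leads infinitely often, Public commits for~$q$ at arbitrarily late
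steps~$t$ and sets $m_q=t$, a contradiction. Otherwise $p=\bar q$ leads in almost
all steps. By the case just treated, $e_p\to\infty$, and so $d\to\infty$. Then
Private commits in almost all steps and sets $m_q=e_p$, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:strat-to-alg}
If $A$ has elections and the team wins the delay game, then $\phi$ is realizable
with delay under~$A$. The algorithm is computable from the strategies and from
programs for the elections.
\end{lemma}
\begin{proof}
Fix winning strategies and elections~$\ell_t$. Given $h$ with $k=\Graph(h)\in A$,
consider the play in which the environment names the leaders $b_t=\ell_t(k)$ and
always writes the true records of~$h$. The team wins it, so its output tracks are
infinite and satisfy~$\phi$ with~$h$. We show that each process~$q$ can compute,
after finitely many rounds, what is written on~$y_q$ in step~$t$. It eventually
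knows $b_1,\dots,b_t$ and $a_q[\dots t]$.

If $b_t\ne q$, then $q$ is not deaf from round~$t$, so it eventually knows
$a_{\bar q}[\dots t]$. These data determine the whole play up to the end of
step~$t$.

If $b_t=q$, then only Public writes on~$y_q$ in step~$t$. Let $s+1\le t$ be the
last revealing step. Either $s=0$, or $b_s=\bar q$, or $c_q[s]=1$. In the last
two cases, $q$ receives in some round $r\ge s$. So it eventually knows
$a_{\bar q}[\dots s]$. It can then compute the play up to step~$s$ and the
phase-1 moves of steps $s+1,\dots,t$. From these it computes the moves of Public
in the same steps.

After round~$r$, process~$q$ goes through the steps $t=1,\dots,r$ in order, stops
at the first one for which it lacks data, and outputs the part of~$y_q$ obtained
so far. This is a delayed algorithm that realizes~$\phi$.
\end{proof}

\subsection{Types and the Decision Procedure}

A \emph{partial word} is a finite sequence of columns. A track is \emph{open} in
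it if the track contains a blank. We define the \emph{type} $\tp(u)$ by induction
on the number of open tracks. If there is none, $\tp(u)$ records whether $u$ is
empty and, for each state of $\mathcal A_{\mathrm{dom}}$ and of
$\mathcal A_\phi$, the state reached on~$u$ and the least priority seen.
Otherwise, $\tp(u)$ maps each open track~$i$ to the set
\[
 \{\tp(u')\mid u'\text{ is obtained from }u\text{ by filling all blanks of
 track }i\}\enspace.
\]
There are finitely many types. Moreover, $\tp(uv)$ is computable from $\tp(u)$
and $\tp(v)$. This follows by induction on the number of open tracks of~$uv$,
because a track is filled in~$uv$ by filling it independently in $u$ and in~$v$.
The type of~$u$ also determines the types of all its completions.

\begin{lemma}\label{lem:finite}
One can construct a finite leader game that the team wins if and only if it wins
the delay game. Computable winning strategies for the former effectively yield
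computable winning strategies for the latter.
\end{lemma}
\begin{proof}
The pointers cut the table into at most six nonempty \emph{segments}. The
\emph{abstract position} consists of the phase, the leader, the relative order of
the pointers and the two ends of the table, and the types of the segments. A move
fills one track in some whole segments, moves pointers onto other pointers or onto
the end, and possibly appends one column. In particular, it never splits a
segment. The \emph{label} of a move consists of its discrete part (leader and
record, or pass or commit) and of the new types of the segments that it fills.

By the properties of types, the abstract position determines the set of labels of
the legal moves. Together with a label, it determines the next abstract position.
The \emph{abstract game} is the leader game whose moves are these labels.

\smallskip\noindent\emph{The winning condition.}
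We show that the winner of a play depends only on its labels, through a
computable $\omega$-regular condition. The labels show when a pointer advances,
and hence whether it tends to infinity.

The segments over which $d$ advances contain no blank records at that moment.
Their types give the run of $\mathcal A_{\mathrm{dom}}$ up to column~$d$, with the
least priority of each segment. If $d\to\infty$, this decides membership in
$\Dom$. If $d$ is eventually constant, then from some step on no blank record is
filled. Beyond~$d$, the record tracks then consist of the segments present at
that step, followed by the records named in later labels. A nondeterministic
automaton can guess such a step, a state reachable on a completion of these
segments, and the missing later records. So the existence of a completion in
$\Dom$ is an $\omega$-regular property of the labels.

Finally, the segments over which $\min(d,e_1,e_2)$ advances contain no blanks. If
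$e_1,e_2\to\infty$, they partition the table, and their types decide acceptance
by~$\mathcal A_\phi$.

\smallskip\noindent\emph{What Public knows.}
With leader~$p$, call \emph{front} the part of the table strictly to the right
of~$e_p$, together with the pointers strictly to the right of~$e_p$. Phases 3
and~4 do not change the front. Phase~2, and phase~1 of a step that is not
revealing, change it in a way that depends only on the front and the move. After
phase~1 of a revealing step, Public knows the whole position. By induction, she
always knows the front. Her legal moves and their labels depend only on the
front.

\smallskip\noindent\emph{From the abstract game to the delay game.}
Each player computes the labels of the moves that he or she has seen. Public can
do so: in a revealing step she knows the whole play, in other steps the move of
phase~1 is its own label, and the labels of her own moves depend only on the
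front. Each player then asks the abstract strategy for a label and plays the
lexicographically least move with that label. For Public, this choice again
depends only on the front. The labels of the resulting play follow the abstract
strategies, so the play is won. All these operations are computable.

\smallskip\noindent\emph{From the delay game to the abstract game.}
The players maintain a shadow play of the delay game with the same labels. A
label chosen by the environment is lifted to the least move with that label in
the shadow position. The players move in the shadow play by their winning
strategies and announce the labels. The shadow play is a function of the labels,
so Private knows it, and so does Public in a revealing step. In the other steps,
she knows the phase-1 move because it is its own label. She therefore has all the
information that her strategy needs, and she computes the label of her move from
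the front. The shadow play is won, and hence so is the abstract play.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
By Lemmas~\ref{lem:alg-to-strat}, \ref{lem:strat-to-alg}, and~\ref{lem:finite},
$\phi$ is realizable with delay if and only if the team wins the abstract game.
Lemma~\ref{lem:game} decides this and supplies computable strategies.
Lemma~\ref{lem:effective} supplies the programs for the elections.
\end{proof}

\section{Stabilizing Tasks}\label{sec:stab}

Fix $A\subseteq\Gamma^\omega$ and a stabilizing task. The \emph{limit game} is the
following finite leader game. In step~$t$, the environment names $p=b_t$ and
$a_p[t]$, Public chooses $y_p[t]$, the environment chooses $a_{\bar p}[t]$, and
Private chooses $y_{\bar p}[t]$. The team wins if $(a_1,a_2)\notin\Dom$, or if
the output pairs are eventually equal to some~$z$ and the history
satisfies~$\phi_z$. Theorem~\ref{thm:stab} follows from Lemma~\ref{lem:game} and
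the next lemma.

\begin{lemma}
The task is solvable under~$A$ if and only if the team wins the limit game. From
computable winning strategies, one can construct a computable algorithm.
\end{lemma}
\begin{proof}
($\Rightarrow$):
Let $f$ solve the task. For $t\ge2$, the players choose
$y_q[t]:=f_q(v_q(h[\dots t-1]))$. Private knows $h[\dots t-1]$. Public knows the
view of the leader, as in the proof of Lemma~\ref{lem:alg-to-strat}. The output
tracks have the same limits as the outputs of~$f$.

($\Leftarrow$):
Fix winning strategies. All histories below range over the compact space
$H:=(X_1\times X_2\times\Gamma)^\omega$. For $h\in H$ and $b\in\PP^\omega$, let
$\play(h,b)$ be the play with the records of~$h$ and the leaders~$b$. Its first
$r$ steps depend only on $h[\dots r]$ and $b[\dots r]$. Say that $b$ \emph{fits}
$h$ if, in every round~$t$, the message of~$b_t$ is delivered. Every $h\in H$ has
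a fitting~$b$.

\smallskip\noindent\emph{Certificates.}
Enumerate the pairs $(n,z)\in\mathbb N\times(Y_1\times Y_2)$ by indices~$i$. Let
$C_i$ be the set of pairs $(h,b)$ such that $b$ fits~$h$ and the output pair of
$\play(h,b)$ is~$z$ in every step $t\ge n$. Let $C_i^r$ impose these conditions
only for $t\le r$. Let $K_i$ and $K_i^r$ be their projections to~$H$. The sets
$K_i^r$ are clopen and, by compactness, decrease to~$K_i$. Since the strategies
win, every $h$ with $\Graph(h)\in A$ lies in some~$K_i$.

Put $\langle h\rangle:=[h]_1\cup[h]_2$. At least one process~$q$ receives
infinitely often in~$h$, and for this process $[h]_q=\{h\}$. After round~$r$,
each process~$q$ can compute the clopen set
\[
 N_q^r(h):=\{h'\mid h\sim_q^r h''\sim_{\bar q}^r h'\text{ for some }h''\in H\}
 \enspace.
\]
By compactness, these sets decrease to the set of all $h'$ with
$h\sim_q h''\sim_{\bar q}h'$ for some~$h''$. We claim that this set is
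$\langle h\rangle$. If $q$ receives infinitely often in~$h$, then $h''=h$, and the
set is $[h]_{\bar q}=\langle h\rangle$. Otherwise $q$ is also eventually deaf
in~$h''$. Then $\bar q$ receives infinitely often in~$h''$, so $h'=h''$, and the
set is $[h]_q=\langle h\rangle$.

\smallskip\noindent\emph{The algorithm.}
After round~$r$, process~$q$ finds the least $i\le r$ such that $K_i^r$ meets
$N_q^r(h)$. Let $(n,z)$ be the pair with index~$i$.
\begin{enumerate}
\item[(a)] If $K_i^r$ meets $[h]_q^r$, it outputs~$z_q$.
\item[(b)] Otherwise, if $q$ has received in round~$r$, it knows $h[\dots r-1]$.
Put $p:=\bar q$, and let $s\le r-1$ be the last round in which $p$ received,
or~0. It finds the lexicographically least $\beta\in\PP^s$ such that
$(h',\beta p^\omega)\in C_i^{r-1}$ for some $h'\sim_p^{r-1}h$. It outputs the
letter $y_q[r-1]$ of $\play(h,\beta p^\omega)$.
\end{enumerate}
Whenever these instructions are undefined, it outputs a default letter. All tests
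concern words of length at most~$r$, so they are effective.

\smallskip\noindent\emph{Correctness.}
Let $\Graph(h)\in A$. By compactness, both processes eventually use the same
index, namely the least~$i$ such that $K_i$ meets~$\langle h\rangle$. Let $(n,z)$
be its pair.

If $h\in K_i$, both processes eventually use~(a), and their outputs converge
to~$z$. A winning play on~$h$ converges to~$z$, so $h$ satisfies~$\phi_z$.

If $h\notin K_i$, then some process~$p$ is eventually deaf and $K_i$ meets
$[h]_p$. Let $s$ be the last round in which $p$ receives, or~0, and let
$q:=\bar p$. Process~$p$ eventually uses~(a) and outputs~$z_p$. Process~$q$
receives in every round after~$s$, and $[h]_q=\{h\}$ misses~$K_i$. By compactness,
$q$ eventually uses~(b).

A sequence that fits a history in $[h]_p$ has the form $\beta p^\omega$ with
$\beta\in\PP^s$. By compactness again, the choice of~$\beta$ in~(b) is eventually
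constant, and $b:=\beta p^\omega$ satisfies $(h',b)\in C_i$ for some
$h'\in[h]_p$. The histories $h$ and~$h'$ share $a_p$ and $a_q[\dots s]$, by
Lemma~\ref{lem:view}. In $\play(h,b)$ and $\play(h',b)$, no step after $s+1$ is
revealing. Hence Public sees the same moves in both plays, and from step $s+1$ on
she writes~$y_p$. It follows that $y_p$ converges to~$z_p$ in $\play(h,b)$ as
well.

The play $\play(h,b)$ is won, whether or not $b$ fits~$h$. So its track $y_q$
also converges, and the pair of limits is allowed for~$h$. Process~$p$ outputs
the first limit, and process~$q$ copies the second.
\end{proof}

The proof uses that a message is delivered in every round. Without this, the
conclusion can fail. \emph{Stabilizing consensus} is the task in which both
outputs converge to the same value, which is the first input of one of the
processes. Felber and Rincon Galeana~\cite{FR24} showed that it is unsolvable if
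arbitrarily long finite runs of empty graphs may be inserted into the histories
of the lossy link.

\begin{proposition}\label{prop:stab}
If stabilizing consensus is unsolvable under $A\subseteq\Ge^\omega$, then it is
undecidable whether a given stabilizing task is solvable under~$A$.
\end{proposition}
\begin{proof}
Take the reduction of Theorem~\ref{thm:undec} with $t=1$, and impose its
conditions on the final values instead of on position $t+n$. If $M$ does not
halt, the task is solved as before. Suppose that $M$ halts and the task is
solvable. Each process can simulate the solution on all $2m+1$ input pairs, and
so obtains estimates that converge to $\delta_0,\dots,\delta_{2m}$, and hence
to~$\ell$. As before, the process other than~$\ell$ receives a message. Each
process outputs the first input of its current estimate of~$\ell$ whenever it
knows that input. This solves stabilizing consensus, a contradiction.
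\end{proof}

\section{Conclusion}

For two processes, the connection between synthesis and consensus is not tied to
real-time outputs. When outputs may be late, the decidable $\omega$-regular
adversaries are those under which repeated consensus can be solved late. For the
lossy link, the closure of $\pi(A)$ gives way to $\pi(A)$ itself, so eventual
guarantees now matter. When only one final value per process counts, every
$\omega$-regular lossy-link adversary becomes decidable.

Theorem~\ref{thm:stab} does not cover infinite output streams in which each letter
may be revised finitely often. We do not know whether synthesis of such streams is
decidable under the lossy link. With the empty graph, we also do not know the
exact boundary for stabilizing tasks. Finally, we have not determined the
complexity of our problems, and the algorithms we construct are computable but
need not be finite-state.

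\end{document}
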